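\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\jj}{\bar{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Derivation of the Optimal Council Weights\\ for Balanced Mean-Field Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider two-tier voting systems whose voters follow a mean-field model with one coupling constant within groups and, up to sign, one between groups. Kirsch and Toth showed that, under weak coupling and for large populations, the optimal weight of a group is a multiple of the square root of its population plus a constant. They treated friendly groups, hostile groups, and two opposed clusters, where the constant changes sign between the clusters. We give one short proof for all three cases. It starts from the central limit theorem for fair coin tosses and assumes no limit theorem for interacting voters. A change of measure yields the Gaussian limit, and symmetry then determines the weights. We also give a short proof of the strong coupling results for positively coupled groups and for two opposed clusters.
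\end{abstract}

\noindent Keywords: two-tier voting, democracy deficit, square root law, mean-field model, change of measure

\noindent 2020 Mathematics Subject Classification: 91B12, 60F05, 82B20

\section{Introduction}

This article is concerned with councils in which each of $M$ groups of voters has a single delegate. On every proposal, the delegate of group $\lambda$ sides with the majority of its $N_\lambda$ members, and this vote is counted with a weight $w_\lambda$. The weights have to be settled before the proposals are known, so they are judged by their performance under a probabilistic model of the electorate.

For independent voters, Penrose \cite{Penrose} arrived at a square root law by equalising the influence of individual voters. Felsenthal and Machover \cite{FM} obtained a second such law by asking the council to stay close, on average, to the popular vote. Kirsch \cite{Kirsch} studied the mean square distance between the two votes, called the democracy deficit, for voters who are correlated within their groups. One of his models is the mean-field model (MFM) of magnetism. Correlation between groups was considered by Kirsch and Langner \cite{KL}.

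Kirsch and Toth \cite{KT} solved the problem for an MFM with interacting groups in three scenarios, which they call the friendly, the hostile, and the split world. Their main result is that, under weak coupling, the square root law acquires an additive constant \cite[Theorems 13, 15, and 16]{KT}. Its proof takes as input the central limit theorem for the multi-group MFM, which is established in \cite{FC,KLSS,KTmoments} by the Hubbard--Stratonovich transformation and Laplace's method, by moment combinatorics, or by Stein's method. It then evaluates Gaussian integrals and inverts two matrices explicitly. The split world needs a further calculation with Schur complements.

In the present paper, we prove this result in full, including the required limit theorem, from two observations.
\begin{enumerate}
\item The MFM is independent voting reweighted by $e^{\langle Y,\bJ Y\rangle/2}$, where $Y$ is the vector of normalised voting margins and $\bJ$ is the coupling matrix. This function of $Y$ does not depend on the population, and under weak coupling it is uniformly integrable. We may therefore take the limit for independent voters first and reweight afterwards. The same step covers the unbounded functions which occur in the democracy deficit.
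\item After a change of signs, the limit is exchangeable in all three scenarios. Its correlation coefficient is then read off from one scalar equation, and a second scalar equation yields the weights. No inverse matrix has to be computed.
\end{enumerate}

The tools are classical, and our contribution is the short route through them. Viewing the MFM as a change of measure is standard; see \cite{MN} for fluctuations of a single group and \cite{KLSS} for large deviations of several groups. Our integrability bound is the moment comparison behind Khintchine's inequality \cite{Khintchine}. The change of signs is that of Mattis \cite{Mattis}. The arcsine formula is due to Sheppard \cite{Sheppard}, and we use its geometric proof, familiar from \cite{GW}. From \cite{KT} we keep the linear equations for the weights, the use of Gaussian regression, and the convexity argument for the sign of the constant.

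Section \ref{sec:def} fixes the notation. Section \ref{sec:weak} states the main theorem, Section \ref{sec:strong} adds its strong coupling counterpart for the friendly and the split world, and Section \ref{sec:concl} concludes. The proofs are in the Appendix. That of the main theorem consists of Sections \ref{app:limit} and \ref{app:weak}.

\section{Definition of Basic Concepts}\label{sec:def}

\subsection{The Setting}

There are $M\geq2$ groups and $N=N_1+\cdots+N_M$ voters. All limits are taken as $N\to\infty$ with $N_\lambda/N\to\alpha_\lambda>0$. Voter $i$ of group $\lambda$ casts the vote $X_{\lambda i}\in\{-1,1\}$. Let $\chi(x):=1$ for $x>0$ and $\chi(x):=-1$ for $x\leq0$, and set
\[
S_\lambda:=\sum_{i=1}^{N_\lambda}X_{\lambda i},\qquad S:=\sum_{\lambda=1}^MS_\lambda,\qquad Y_\lambda:=\frac{S_\lambda}{\sqrt{N_\lambda}},\qquad \chi_\lambda:=\chi(Y_\lambda).
\]
Thus $S$ is the margin of the popular vote, and $\chi_\lambda$ is the vote of the delegate of group $\lambda$.

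\subsection{Mean-Field Model}

\begin{defn}
Let $\bJ$ be a real symmetric $M\times M$ matrix. The \emph{MFM with coupling matrix $\bJ$} is the probability measure $\IP$ on $\{-1,1\}^N$ which gives each configuration a probability proportional to $e^{\langle Y,\bJ Y\rangle/2}$. The coupling is \emph{weak} if $\bI-\bJ$ is positive definite, and \emph{strong} if $\bI-\bJ$ has a negative eigenvalue.
\end{defn}

We write $\IP_0$ and $\IE_0$ for the case $\bJ=0$, in which the votes are independent fair coin tosses.

\begin{defn}
Let $J_0,\jj\in\IR$ and $\eps\in\{-1,1\}^M$. The \emph{balanced model with signs $\eps$} is given by
\begin{equation}\label{eq:J}
J_{\lambda\lambda}=J_0,\qquad J_{\lambda\nu}=\eps_\lambda\eps_\nu\jj\quad(\lambda\neq\nu).
\end{equation}
\end{defn}

In \cite{KT}, $\bJ$ is also assumed to be positive semi-definite. We shall not need this.

\subsection{Democracy Deficit and Optimal Weights}\label{subsec:deficit}

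\begin{defn}
The \emph{democracy deficit} of $w\in\IR^M$ is $\Delta(w):=\IE\big[(S-\sum_\lambda w_\lambda\chi_\lambda)^2\big]$. A minimiser of $\Delta$ is a vector of \emph{optimal weights}.
\end{defn}

With $A^N_{\lambda\nu}:=\IE(\chi_\lambda\chi_\nu)$ and $b^N_\lambda:=\IE(\chi_\lambda S)$, we have $\Delta(w)=\IE(S^2)-2\langle b^N,w\rangle+\langle w,A^Nw\rangle$. Every pattern of council votes has positive probability, so $\langle w,A^Nw\rangle=\IE[(\sum_\lambda w_\lambda\chi_\lambda)^2]>0$ for $w\neq0$. Hence there is exactly one vector $w^N$ of optimal weights, the solution of
\begin{equation}\label{eq:normal}
A^Nw^N=b^N.
\end{equation}
Weight vectors which differ by a positive factor define the same voting system.

\section{Optimal Weights for the Weak Coupling Regime}\label{sec:weak}

\subsection{Basics}

The matrix \eqref{eq:J} equals $(J_0-\jj)\bI+\jj\eps\eps^T$. Considering $\bI-\bJ$ on $\eps$ and on its orthogonal complement, we see that the coupling is weak if and only if
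\begin{equation}\label{eq:weak}
1-J_0-(M-1)\jj>0\qquad\text{and}\qquad1-J_0+\jj>0.
\end{equation}
The number $\kappa:=1-J_0-(M-2)\jj$ lies between these two eigenvalues, so it is then positive. We set
\[
\tau:=\frac{\jj}{\kappa},\qquad\rho:=\frac2\pi\arcsin\tau,\qquad\eta:=\sum_{\lambda=1}^M\eps_\lambda\sqrt{\alpha_\lambda}.
\]
The proof will identify $\tau$ as a correlation coefficient with $|\tau|<1$.

\subsection{Friendly, Hostile, and Split World}

\begin{thm}[Kirsch and Toth]\label{thm:weak}
Let the balanced model \eqref{eq:J} satisfy \eqref{eq:weak}. Then $\IE(\chi_\lambda\chi_\nu)\to\eps_\lambda\eps_\nu\rho$ for $\lambda\neq\nu$, and there is a constant $\gamma>0$ such that
\[
\lim_{N\to\infty}\frac{w^N_\lambda}{\sqrt N}=\gamma\,\big(D_1\sqrt{\alpha_\lambda}+\eps_\lambda D_2\,\eta\big),\qquad\lambda=1,\ldots,M,
\]
where
\begin{align*}
D_1&=\big(1+(M-1)\rho\big)\big(1-J_0-(M-1)\jj\big),\\
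D_2&=\big(1+(M-2)\rho\big)\jj-\rho(1-J_0).
\end{align*}
Moreover, $D_1>0$, and $D_2$ is positive, zero, or negative according as $\jj$ is positive, zero, or negative.
\end{thm}

\begin{proof}
See Sections \ref{app:limit} and \ref{app:weak}.
\end{proof}

The friendly world is the case $\eps=(1,\ldots,1)$, $0\leq\jj\leq J_0$, which includes the singular matrix with $\jj=J_0$. The hostile world has the same $\eps$ and $\jj\leq0$. In the split world, $\jj\geq0$, and $\eps_\lambda$ is $1$ on the first cluster and $-1$ on the second. In that case, our $\eta$ is the quantity $\bar\eta$ of \cite{KT}.

\begin{rem}
In the hostile world statement \cite[Theorem 15]{KT}, the last factor of $D_1$ is printed as $1-J_0+(M-1)\jj$. This is a misprint: the calculation in that paper gives the factor above, and the printed one is negative for the admissible values $M=3$, $J_0=0.7$, $\jj=-0.2$.
\end{rem}

\section{Optimal Weights for the Strong Coupling Regime}\label{sec:strong}

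This section is independent of the previous one. For $\jj>0$, strong coupling means $J_0+(M-1)\jj>1$, and the group margins turn out to be of order $N$. We therefore call $v\in\IR^M$ \emph{asymptotically optimal} if $\Delta(Nv)-\min\Delta=o(N^2)$.

\begin{thm}\label{thm:strong}
In the balanced model \eqref{eq:J}, let $\jj>0$ and $J_0+(M-1)\jj>1$. Then there is an $m\in(0,1]^M$ such that $(\eps_\lambda S_\lambda/N_\lambda)_\lambda$ converges in distribution to $\frac12(\delta_m+\delta_{-m})$. With $\Theta:=\sum_\lambda\eps_\lambda\alpha_\lambda m_\lambda$, we have
\begin{equation}\label{eq:strong}
\IE(\chi_\lambda\chi_\nu)\to\eps_\lambda\eps_\nu,\qquad\frac{\IE(\chi_\lambda S)}{N}\to\eps_\lambda\Theta,\qquad\frac{\IE|S_\lambda|}{N_\lambda}\to m_\lambda,\qquad\frac{\IE|S|}{N}\to|\Theta|,
\end{equation}
and $v$ is asymptotically optimal if and only if $\sum_\lambda\eps_\lambda v_\lambda=\Theta$.
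\end{thm}

\begin{proof}
See Section \ref{app:strong}.
\end{proof}

In the friendly world $\Theta>0$, so every vector of positive weights is asymptotically optimal after rescaling. In the split world, only the difference between the total weights of the clusters is prescribed. This recovers \cite[Theorems 17--19]{KT}. That there is just one pair of limit points $\pm m$ is a hypothesis in \cite[Remark 20]{KT}; cases with two groups or with equal group sizes are settled in \cite{KLSS}.

\section{Conclusion}\label{sec:concl}

In the balanced model under weak coupling, the optimal weights are governed by two numbers. Up to the signs $\eps_\lambda\eps_\nu$, these are the limiting correlation $\tau$ between two voting margins and the limiting correlation $\rho$ between two council votes. The proof shows that $D_2=\kappa(\tau-\rho)$. The constant in the square root law thus makes up for the correlation which is lost when margins are replaced by their signs. We have not considered the boundary between the two regimes, or the hostile world under strong coupling.

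\appendix

\section{Appendix}

\subsection{The Gaussian Limit}\label{app:limit}

We use the de Moivre--Laplace theorem and the following textbook fact \cite[Theorems 2.7 and 3.5]{Billingsley}. Suppose $\xi_N\to\xi$ in distribution, the Borel function $h$ is almost surely continuous at $\xi$, and $\sup_N\IE|h(\xi_N)|^p<\infty$ for some $p>1$. Then $\IE h(\xi_N)\to\IE h(\xi)$.

\begin{lem}\label{lem:limit}
Let $\bI-\bJ$ be positive definite, and let $G$ be the Gaussian vector with density proportional to $e^{-\langle y,(\bI-\bJ)y\rangle/2}$. Then $\IE f(Y)\to\IE f(G)$ for every Borel function $f:\IR^M\to\IR$ which is continuous almost everywhere and bounded in modulus by a polynomial.
\end{lem}

\begin{proof}
Under $\IP_0$, the $Y_\lambda$ are independent, and $Y$ converges in distribution to a standard normal vector $\xi$.

Expand $\IE_0(Y_\lambda^{2k})$ into products of moments of single votes. These moments are $0$ for odd orders and $1$ for even orders. If the votes are replaced by independent standard normal variables, the odd moments remain $0$, the even ones do not decrease, and $Y_\lambda$ becomes standard normal. Hence $\IE_0(Y_\lambda^{2k})\leq\IE(\xi_\lambda^{2k})$. Summing the exponential series and multiplying over $\lambda$, we obtain
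\begin{equation}\label{eq:bound}
\IE_0\,e^{t|Y|^2/2}\leq\IE\,e^{t|\xi|^2/2}<\infty\qquad(0<t<1).
\end{equation}

Choose $0<s<t<1$ with $s$ larger than every eigenvalue of $\bJ$. Then $h(y):=f(y)e^{\langle y,\bJ y\rangle/2}$ is at most a constant times $e^{s|y|^2/2}$ in modulus. So $\sup_N\IE_0|h(Y)|^{t/s}<\infty$ by \eqref{eq:bound}, and therefore $\IE_0h(Y)\to\IE h(\xi)$. Applying this to $f$ and to the constant function $1$ gives
\[
\IE f(Y)=\frac{\IE_0\big(f(Y)\,e^{\langle Y,\bJ Y\rangle/2}\big)}{\IE_0\,e^{\langle Y,\bJ Y\rangle/2}}
\longrightarrow
\frac{\int f(y)\,e^{\langle y,\bJ y\rangle/2}\,e^{-|y|^2/2}\,\textup{d}y}{\int e^{\langle y,\bJ y\rangle/2}\,e^{-|y|^2/2}\,\textup{d}y}=\IE f(G).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}\label{app:weak}

\emph{Correlations.} Take $G$ from Lemma \ref{lem:limit} and put $H_\lambda:=\eps_\lambda G_\lambda$. The inverse $K$ of the covariance matrix of $H$ has diagonal entries $1-J_0$ and off-diagonal entries $-\jj$. So the density of $H$ is symmetric in its arguments, and the $H_\lambda$ have a common variance $\sigma^2>0$ and a common correlation $r\in(-1,1)$. The $(1,2)$ entry of the identity $K\operatorname{Cov}(H)=\bI$ gives
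\[
(1-J_0)\,r-\jj-(M-2)\jj\,r=0,
\]
that is, $r=\tau$.

Write $\tau=\cos\theta$ with $0<\theta<\pi$. For $\lambda\neq\nu$, the pair $(H_\lambda,H_\nu)$ is distributed as $\sigma\,(U,\,U\cos\theta+V\sin\theta)$, where $U,V$ are independent standard normal variables. The two components differ in sign when the rotation invariant vector $(U,V)$ lies in one of two opposite sectors of angle $\theta$, which has probability $\theta/\pi$. Also, $\IE(\chi(U)V)=0$. With $c:=\sigma\,\IE|U|>0$, it follows that
\[
\IE\big(\chi(H_\lambda)\chi(H_\nu)\big)=1-\frac{2\theta}{\pi}=\rho,\qquad
\IE\big(\chi(H_\lambda)H_\nu\big)=c\,\tau,\qquad
\IE\big(\chi(H_\lambda)H_\lambda\big)=c.
\]

\emph{Weights.} Let $a:=(\sqrt{\alpha_\lambda})_\lambda$, so that $\eta=\langle\eps,a\rangle$. We have $S/\sqrt N=\sum_\nu\sqrt{N_\nu/N}\,Y_\nu$, and $\chi(G_\lambda)=\eps_\lambda\chi(H_\lambda)$ almost surely. Lemma \ref{lem:limit}, applied to $\chi(y_\lambda)\chi(y_\nu)$ and $\chi(y_\lambda)y_\nu$, thus yields
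\[
A^N\to A:=(1-\rho)\bI+\rho\,\eps\eps^T,\qquad\frac{b^N}{\sqrt N}\to c\,\big((1-\tau)a+\tau\eta\,\eps\big).
\]
Since $G$ lies in each orthant with positive probability, $A$ is positive definite, as in Section \ref{subsec:deficit}. So its eigenvalues $1-\rho$ and $1+(M-1)\rho$ are positive. By \eqref{eq:normal} and the continuity of matrix inversion, $w^N/\sqrt N$ converges to the solution $w$ of
\[
(1-\rho)\,w+\rho\,\langle\eps,w\rangle\,\eps=c\,\big((1-\tau)a+\tau\eta\,\eps\big).
\]
Taking the inner product with $\eps$ gives $\big(1+(M-1)\rho\big)\langle\eps,w\rangle=c\,\big(1+(M-1)\tau\big)\eta$. Substituting this back, we find
\[
(1-\rho)\big(1+(M-1)\rho\big)\,w=c\,\Big[\big(1+(M-1)\rho\big)(1-\tau)\,a+(\tau-\rho)\,\eta\,\eps\Big].
\]
Because $\kappa\tau=\jj$, we have
\[
D_1=\kappa\,(1-\tau)\big(1+(M-1)\rho\big),\qquad D_2=\kappa\,(\tau-\rho).
\]
Hence $w$ is a positive multiple of $D_1a+D_2\eta\,\eps$.

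\emph{Signs.} All three factors of $D_1$ are positive. The function $\frac2\pi\arcsin$ is odd, fixes $0$ and $1$, and is strictly convex on $[0,1]$. So $\tau-\rho$ has the sign of $\tau$, and $D_2$ has the sign of $\jj$.\qed

\subsection{Proof of Theorem \ref{thm:strong}}\label{app:strong}

We combine the usual entropy estimate (cf.\ \cite[Theorem 1.1]{KLSS}) and the comparison of orthants in \cite{KT} with the substitution $x=\sqrt u$, a known way of uncovering convexity \cite{BBL}. For $x\in[-1,1]^M$, let
\[
\Phi(x):=\frac{J_0}{2}\sum_\lambda\alpha_\lambda x_\lambda^2+\jj\sum_{\lambda<\nu}\sqrt{\alpha_\lambda\alpha_\nu}\,x_\lambda x_\nu-\sum_\lambda\alpha_\lambda L(x_\lambda),
\]
where
\[
L(z):=\frac{1+z}{2}\ln(1+z)+\frac{1-z}{2}\ln(1-z)=\sum_{k\geq1}\frac{z^{2k}}{2k(2k-1)}.
\]

\emph{Maxima.} The function $u\mapsto\Phi(\sqrt{u_1},\ldots,\sqrt{u_M})$ is strictly concave on $[0,1]^M$. Indeed, the first sum is linear in $u$, geometric means are concave, and the series shows that $L(\sqrt{u_\lambda})$ is strictly convex in $u_\lambda$. So $\Phi$ has exactly one maximiser $m$ on $[0,1]^M$.

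For $x_\lambda=t/\sqrt{\alpha_\lambda}$ and small $t>0$, we have $\Phi(x)=\frac M2\big(J_0+(M-1)\jj-1\big)t^2+O(t^4)>0=\Phi(0)$, so $m\neq0$. If some $m_\lambda$ were $0$, then $\partial_\lambda\Phi(m)=\jj\sum_{\nu\neq\lambda}\sqrt{\alpha_\lambda\alpha_\nu}\,m_\nu>0$, contradicting maximality. Thus $m\in(0,1]^M$. For any $x\in[-1,1]^M$,
\[
\Phi(x)\leq\Phi(|x_1|,\ldots,|x_M|)\leq\Phi(m).
\]
Equality on the right forces $|x_\lambda|=m_\lambda$ for all $\lambda$, and equality on the left then forces all signs to agree. So the maximisers on $[-1,1]^M$ are $\pm m$.

\emph{Concentration.} If $p=k/n=(1+z)/2$, then $\binom nkp^k(1-p)^{n-k}=2^{-n}\binom nke^{nL(z)}$. This is the largest of the $n+1$ binomial probabilities with parameter $p$, so it lies between $1/(n+1)$ and $1$. Consequently, the vector $T:=(\eps_\lambda S_\lambda/N_\lambda)_\lambda$ satisfies
\[
\IP(T=x)=Z_N^{-1}\,e^{N\Phi(x)+o(N)}
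\]
uniformly over its at most $(N+1)^M$ possible values $x$, where $Z_N$ does not depend on $x$.

Fix an open neighbourhood $W$ of $\{m,-m\}$. For some $\delta>0$, we have $\Phi\leq\Phi(m)-2\delta$ outside $W$. For large $N$, some possible value of $T$ has $\Phi\geq\Phi(m)-\delta$. Comparing with this value gives $\IP(T\notin W)\leq(N+1)^Me^{-\delta N+o(N)}\to0$. As $T$ and $-T$ have the same distribution, $T$ converges in distribution to $\frac12(\delta_m+\delta_{-m})$.

\emph{Weights.} The vector $T$ is bounded, $S/N=\sum_\lambda\eps_\lambda(N_\lambda/N)T_\lambda$, and $\chi_\lambda=\chi(\eps_\lambda T_\lambda)$ is a function of $T$ which is continuous at $\pm m$. This gives \eqref{eq:strong} and
\[
\frac{\Delta(Nv)}{N^2}\to\big(\Theta-\langle\eps,v\rangle\big)^2\qquad\text{for all }v\in\IR^M.
\]
In particular, $\min\Delta=o(N^2)$, and $v$ is asymptotically optimal exactly when $\langle\eps,v\rangle=\Theta$.\qed

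\end{document}
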